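# Random columns of an incoherent matrix: spherical sections and escape through a mesh

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be any $m\times n$ matrix with unit columns whose pairwise inner products are at most $\mu$ in absolute value. Select $N\le c_0n$ columns at random, in random order and with random signs, where $c_0$ is a small constant. We prove that, with high probability, the resulting matrix is bounded below on any prescribed set of unit vectors of squared Gaussian width at most $c\mu^{-2}\log(n/N)/\log n$. When $\mu=O(m^{-1/2})$ and $N\le n^{1-\beta_0}$ for a fixed $\beta_0>0$, this is Gordon's escape theorem up to constants, and the null space attains the optimal spherical section bound of Kashin and of Garnaev and Gluskin. The proof uses only an inequality between the $\infty$-norm and the 1-norm. Under that weaker hypothesis the width threshold is sharp in a range of parameters. If no columns are discarded, the Gaussian bound fails even for convex cones.

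## 1 Introduction

The null space of an $m\times N$ Gaussian matrix stays away from every small set. Kashin [13] and Garnaev and Gluskin [9] showed that its vectors satisfy $\|v\|_1\ge c\sqrt{m/(1+\log(N/m))}\,\|v\|_2$, and that this order is best possible. This *spherical section property* implies the basic recovery theorems of compressive sensing [14]. More generally, Gordon [10] showed that the null space misses any given set of unit vectors of squared Gaussian width at most $cm$. His theorem underlies the recovery of low-rank matrices and other structured signals [5]. Both results extend to matrices with independent isotropic subgaussian rows [22].

Vavasis [27] derived a slightly weaker spherical section bound by elementary means. He assumed independent entries satisfying a tail estimate and a small-ball estimate. He also stressed that the conclusion concerns only the null space, and so should be easier to reach than the restricted isometry property (RIP). We take this view further and replace his two probabilistic hypotheses by a deterministic one.

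The hypothesis holds whenever $A$ has *coherence* at most $\mu$, that is, unit columns with pairwise inner products at most $\mu$ in absolute value. Many explicit matrices have $\mu=O(m^{-1/2})$. Coherence guarantees the recovery of all vectors with about $1/\mu$ nonzero entries [8], and in general no more. This is the square-root bottleneck.

We show that the bottleneck disappears when columns are discarded at random. If $\mu=O(m^{-1/2})$ and we keep $n^{0.99}$ of the $n$ columns, then what remains satisfies the Kashin–Garnaev–Gluskin bound. With random signs and ordering it also satisfies Gordon's theorem up to constants. No logarithm is lost, and nothing is assumed about $\|A\|$.

The closest earlier results are of three kinds.

* Tropp [26] and Candès and Plan [4] pass the bottleneck for incoherent matrices of small spectral norm. They treat one sparse vector with a random support. Experiments of Monajemi et al. [23] indicate Gaussian behavior in that setting. Our result is uniform over all sparse vectors and applies to arbitrary sets.
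* Krahmer and Ward [17], Oymak, Recht and Soltanolkotabi [25], and Mendelson [21] obtain Gaussian-type bounds by randomizing column signs. They assume the RIP at the full order required. Recent explicit constructions reach order $m^{2/3-o(1)}$ [18]; see also [2]. Chiclana [6] uses signed permutations between flat orthogonal matrices, under a condition that restricts the number of rows.
* The RIP is known for matrices with independent columns under tail assumptions on their linear functionals [1, 11]. The loss is logarithmic for exponential tails and polynomial for polynomial tails.

Our conclusion is a lower bound only. In some of our examples the RIP is false. The final matrix is also still random, so we do not obtain an explicit construction.

## 2 Sup-norm section property

Throughout, $c,C,c_0,c_1,\dots$ denote positive universal constants, which we have not optimized.

**Definition 1.** *An $m\times n$ matrix $A$ has the* sup-norm section property *with constant $\mu>0$ if*

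$$\|z\|_\infty\le\mu\|z\|_1+\|Az\|_2\qquad\text{for all }z\in\mathbf R^n.\tag{1}$$

Coherence at most $\mu$ implies (1). Indeed, if $a_1,\dots,a_n$ are the columns, then $z_l=\langle a_l,Az\rangle-\sum_{j\ne l}\langle a_l,a_j\rangle z_j$.

Up to scaling, (1) is a property of the null space. Suppose $\|v\|_\infty\le\mu\|v\|_1$ on $\mathrm{null}(A)$. Then

$$\|z\|_\infty\le\mu\|z\|_1+(1+\mu\sqrt n)\,\mathrm{dist}(z,\mathrm{null}(A)),$$

so a multiple of $A$ satisfies (1). This null space condition can be checked by linear programming [12]. Combined with $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, it gives $\|v\|_1/\|v\|_2\ge\mu^{-1/2}$, which is the bottleneck again.

A *random selection* is the $n\times N$ matrix $X$ with columns $X_i=\epsilon_ie_{\pi(i)}$. Here $\pi$ is a uniformly random injection of $\{1,\dots,N\}$ into $\{1,\dots,n\}$, and the $\epsilon_i$ are independent uniform signs. Thus $AX$ consists of $N$ randomly chosen signed columns of $A$. The Gaussian width of $T\subset\mathbf R^N$ is $w(T)=E\sup_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector.

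**Theorem 1.** *Suppose $A$ satisfies (1). Let $N\le c_0n$, and put*

$$\beta=\frac{\log(n/N)}{\log n}.$$

*Let $T\subset\mathbf R^N$ be a set of unit vectors with $w(T)^2\le c_1\beta/\mu^2$. Then, with probability at least $1-1/n-2\exp(-c_1\beta/\mu^2)$,*

$$\|AXt\|_2\ge\sqrt\beta/400\qquad\text{for all }t\in T.$$

If $\mu=O(m^{-1/2})$ and $\beta$ is bounded below, the condition on $T$ is $w(T)^2\le cm$. This order is optimal, since every matrix with $m$ rows has a null vector in every subspace of dimension $m+1$.

We will use the standard estimate [28]

$$w\big(\{t\in\mathbf R^N:\|t\|_2\le1,\ \|t\|_1\le\sqrt k\}\big)^2\le Ck\log(eN/k),\qquad1\le k\le N.\tag{2}$$

**Corollary 2.** *Fix $K,\beta_0>0$. Suppose $A$ satisfies (1) with $\mu=K/\sqrt m$, and $m<N\le\min(c_0n,n^{1-\beta_0})$. Let $V$ be the null space of $N$ randomly chosen columns of $A$. With probability at least $1-1/n-2e^{-c'm}$,*

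$$\frac{\|v\|_1}{\|v\|_2}\ge\sqrt{m/\Delta}\quad\text{for all }v\in V-\{0\},\qquad\Delta=C'(1+\log(N/m)).$$

*The constants $c',C'$ depend only on $K$ and $\beta_0$.*

*Proof.* Put $k=m/\Delta$. There is nothing to prove if $k<1$. Otherwise, for $C'$ large, Theorem 1 applies to the unit vectors of the set in (2). That set is invariant under sign changes and permutations, so the signs and order of the columns are irrelevant. □

The next corollary includes measurement error.

**Corollary 3.** *Let $A,N,\beta$ be as in Theorem 1. Let $f$ be convex on $\mathbf R^N$, fix $\bar x$, and let $T$ consist of the normalized vectors $\xi-\bar x\neq0$ with $f(\xi)\le f(\bar x)$. Suppose $w(T)^2\le c_1\beta/\mu^2$. With the probability in Theorem 1, the following holds. Whenever $\|b-AX\bar x\|_2\le\eta$, every minimizer of $f(\xi)$ subject to $\|AX\xi-b\|_2\le\eta$ satisfies $\|\xi-\bar x\|_2\le800\,\eta/\sqrt\beta$.*

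*Proof.* We have $f(\xi)\le f(\bar x)$ and $\|AX(\xi-\bar x)\|_2\le2\eta$. □

Here are three families to which these results apply. In each, $r\ge2$ is fixed and the columns are normalized. The first two coherence bounds follow from Weil's estimate [19, Theorem 5.38].

* For a prime $p>r$, take the vectors $(e^{2\pi if(x)/p})_{x\in\mathbf F_p}\in\mathbf R^{2p}$ with $\deg f\le r$ and $f(0)=0$. Then $n=p^r$ and $\mu\le(r-1)/\sqrt p$.
* For $m$ a power of 2, take the sign vectors $((-1)^{\mathrm{Tr}f(x)})_{x\in\mathbf F_m}$ with $f$ in the span of $x,x^3,\dots,x^{2r-1}$. Then $n=m^r$ and $\mu\le(2r-2)/\sqrt m$.
* Take the indicator vectors of the graphs of polynomials of degree at most $r<p$ over $\mathbf F_p$, as in DeVore [7]. Then $m=p^2$, $n=p^{r+1}$ and $\mu\le r/\sqrt m$.

In the last example each column has only $\sqrt m$ nonzero entries. For $N\ge m^{1.01}$ and large $m$, such a matrix cannot have the RIP of optimal order [24], although it has the optimal spherical section property.

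Section 3 examines how many columns must be discarded and is independent of the rest of the paper. Theorem 1 is proved in Sections 4–7. Hypothesis (1) is used only through the following dual form.

**Lemma 4.** *If $A$ satisfies (1), there is an $m\times n$ matrix $U$ with columns of length at most 1 such that every entry of $R=A^TU-I$ has absolute value at most $\mu$. In particular,*

$$\langle Uh,Av\rangle=\langle h,v\rangle+\langle Rh,v\rangle\qquad\text{for all }h,v\in\mathbf R^n.\tag{3}$$

*Proof.* The functional $z\mapsto z_l$ is dominated by the sum of the two seminorms in (1). By the Hahn–Banach theorem, $e_l=A^Tu_l+y_l$ with $\|u_l\|_2\le1$ and $\|y_l\|_\infty\le\mu$. Take $u_l$ as the $l$th column of $U$. □

To prove Theorem 1 we condition on the existence of $v=Xt$ with $Av$ small. We then construct a random vector $h$ that correlates with $v$ and is essentially a martingale. This keeps $Uh$ bounded and $Rh$ small, contradicting (3). If $t$ is spread out, the martingale comes from the randomness left in the signs. If $t$ is concentrated, the conditioning may determine the relevant signs, and we use the randomness left in the choice of columns. The division of a vector into a head and a tail follows [17].

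## 3 How many columns must be discarded

We first show that the factor $\beta$ in the width threshold cannot be improved under hypothesis (1). We do not know whether it can be improved under the stronger hypothesis of coherence.

**Proposition 5.** *Let $n\to\infty$ through powers of 2, with $n^{9/10}\le N\le n/2$ and $\log^3n\le\mu^{-2}\le n^{1/5}$. There are a matrix $A$ satisfying (1) and a set $T$ of unit vectors with $w(T)^2\le C\beta/\mu^2$ such that $\mathrm{null}(AX)$ meets $T$ with probability tending to 1.*

*Proof.* Put $k=\lfloor1/(10\beta)\rfloor$ and $J=\lfloor n^{1/5}\rfloor$. Then $1/(20\beta)\le k\le\log n$.

By Hoeffding's inequality, $O(\mu^{-2}\log n)$ independently chosen rows of a $\pm1$ Hadamard matrix of order $n/2$ have, with positive probability, coherence at most $\mu$ after normalization of the columns. Fix such a choice and let $G$ consist of its distinct rows. Then $\|y\|_\infty\le\mu\|y\|_1$ on $\mathrm{null}(G)$. Let $F$ consist of $J$ other rows of the Hadamard matrix.

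Reserve $J$ disjoint groups of $k$ coordinates among the last $n/2$, and define

$$V=\{(y,\ \mu(Fy)_1\mathbf 1_k,\ \dots,\ \mu(Fy)_J\mathbf 1_k,\ 0):y\in\mathbf R^{n/2},\ Gy=0\}.$$

We have $\|v\|_\infty\le\mu\|v\|_1$ on $V$. Hence $V$ is the null space of some $A$ satisfying (1).

Let $S$ be the range of $\pi$. Each group lies in $S$ with probability $(1-o(1))(N/n)^k\ge(1-o(1))n^{-1/10}$. These events are pairwise negatively correlated. By Chebyshev's inequality, with probability tending to 1 some group, say the $j$th, lies in $S$.

Now restrict the rows of $G$ and $F$ to $S$. Their Gram matrix has mean $(N/2)I$ and order $O(n^{1/5}\log n)$, and each entry has variance at most $N$. With probability tending to 1, its least eigenvalue is therefore at least $N/4$. In that case there is a $y$ supported in $S$ with $Gy=0$, $Fy=e_j$ and $\|y\|_2\le2/\sqrt N$.

The corresponding $v\in V$ is supported in $S$ and has length at least $\mu\sqrt k$. Let $T$ be the set of unit vectors that are the sum of a $k$-sparse vector of length at most 1 and a vector of length at most $2/(\mu\sqrt{kN})$. Then $T$ contains the null vector $X^Tv/\|v\|_2$. By (2),

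$$w(T)^2\le Ck\log n+\frac{C}{\mu^2k}\le\frac{C'\beta}{\mu^2}.\qquad□$$

If no columns are discarded, the Gaussian bound fails even for a single convex cone.

**Proposition 6.** *Let $W$ be the orthogonal Walsh–Hadamard matrix of order $m=2^q$. Let $A=[I,W]$, which has coherence $m^{-1/2}$, and let $N=n=2m$. There is a convex cone whose unit vectors have squared Gaussian width $O(m\log\log m/\log m)$ and which contains a nonzero vector of $\mathrm{null}(AX)$ with probability tending to 1.*

*Proof.* Put $k=\lfloor q/4\rfloor$. The cone consists of all $t$ for which there is a $\lambda\ge0$ with

$$|t_j-\lambda|\le\lambda/2\quad(j\le k),\qquad\sum_{j>k}|t_j|\le3\lambda\sqrt m.$$

Its unit vectors have $\lambda\le2/\sqrt k$, hence $\|t\|_1\le7\sqrt{m/k}$. The width bound follows from (2).

Label the columns in each half of $A$ by $\mathbf F_2^q$, and let $\alpha_j$ be the label of $\pi(j)$. Let $P$ be the set of $j\le k$ for which $\pi(j)$ lies in the first half. With probability tending to 1, the labels $\alpha_j$, $j\le k$, are linearly independent within each half. Define

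$$f=\sum_{Q\subset P}\Big(\prod_{j\in Q}\epsilon_j\Big)e_{\sum_{j\in Q}\alpha_j},\qquad\text{so that}\qquad(Wf)_b=\frac1{\sqrt m}\prod_{j\in P}\big(1+\epsilon_j(-1)^{\alpha_j\cdot b}\big).$$

Then $\|f\|_1\le2^k$, $\|Wf\|_1=\sqrt m$ and $\|Wf\|_\infty\le m^{-1/4}$. Define $f'$ in the same way from the second half.

The vector $v=(f-Wf',\,f'-Wf)$ lies in $\mathrm{null}(A)$. For large $m$ it satisfies $\|v\|_1\le3\sqrt m$, and $\epsilon_jv_{\pi(j)}=1+O(m^{-1/4})$ for $j\le k$. Thus $X^Tv$ lies in the cone, with $\lambda=1$. □

On the other hand, discarding even one percent of the columns removes the bottleneck for sparse recovery, up to logarithms. The proof uses Maurey's sampling argument (see [28]). Similar sampling is used in [15] to count codewords of low weight.

**Proposition 7.** *Suppose $A$ satisfies (1). Discard each column independently with probability $\delta\in(0,1)$. With probability at least $1-1/n$, 1-norm minimization with the remaining matrix recovers every $k$-sparse vector, provided*

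$$k<\frac{\delta}{(32\mu\log2n)^2}.$$

*Proof.* Put $\ell=\log2n$ and $\tau_r=2\mu\sqrt{\ell/r}$. For each average $\hat v$ of $r$ vectors of the form $\pm R^Te_l$, form the set $Q(\hat v)=\{l:|\hat v_l|>\tau_r\}$. For a given $r$ there are at most $(2n)^r$ such sets. A set of size at least $2r\ell/\delta$ survives entirely with probability at most $(2n)^{-2r}$. So, with probability at least $1-1/n$, every surviving set $Q(\hat v)$ has size less than $2r\ell/\delta$, for all $r\geq1$.

Assume this, and let $v$ be a null vector supported on the surviving columns with $\|v\|_1=1$. By Lemma 4, $v=-R^Tv$, which is a convex combination of the vectors $\pm R^Te_l$. Sampling $r$ of them and applying Hoeffding's inequality produces a $\hat v$ with $\|v-\hat v\|_\infty\le\tau_r$. The set $Q(\hat v)$ lies in the support of $v$ and contains every $l$ with $|v_l|>2\tau_r$.

Let $v_j^*$ be the $j$th largest magnitude in $v$. For $j\ge2\ell/\delta$, take $r=\lfloor\delta j/(2\ell)\rfloor$ to get

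$$v_j^*\le2\tau_r\le8\mu\ell/\sqrt{\delta j}.$$

For smaller $j$ the last bound follows from $v_j^*\le\mu$. Hence $\sum_{j\le k}v_j^*\le16\mu\ell\sqrt{k/\delta}<1/2$. This is the usual null space criterion for recovery. □

## 4 Required probability estimates

From now on $T$ is a nonempty set of unit vectors, $w=w(T)$, and $N\le n/2$. We use the following standard facts. The first two can be found in [28, Sections 7.4, 8.5 and 8.6].

**Sudakov's inequality.** There is a set $\mathcal N\subset T$ with $\log|\mathcal N|\le Cw^2$ such that every point of $T$ is within distance $1/10$ of $\mathcal N$.

**Talagrand's comparison theorem.** Suppose a random vector $Y$ satisfies $E\exp\langle Y,a\rangle\le\exp(K^2\|a\|_2^2)$ for all $a$. Then, for all $u\ge0$,

$$\mathrm{Prob}\Big(\sup_{t\in T}|\langle Y,t\rangle|>CK(w+u)\Big)\le2e^{-u^2}.\tag{4}$$

**Azuma's inequality.** Let $S$ be a sum of martingale differences, each bounded by a number known one step in advance. If the squares of these numbers always sum to at most $\rho^2$, then $Ee^{\lambda S}\le e^{\lambda^2\rho^2/2}$ for all $\lambda$. Averaging over a Gaussian $\lambda$ gives

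$$E\exp\big(S^2/(4\rho^2)\big)\le\sqrt2.\tag{5}$$

**Relative entropy.** We write $\mathrm{KL}(Q\|P)$ for relative entropy. We use its chain rule, its convexity, and the inequality

$$E_Qf\le\mathrm{KL}(Q\|P)+\log E_Pe^f.\tag{6}$$

A sign with mean $b$ has relative entropy at least $b^2/2$ from a uniform sign.

The next lemma controls the last term of (3). In it $X$ still has the form $X_i=\epsilon_ie_{\pi(i)}$, but its distribution is arbitrary.

**Lemma 8.** *Let $t$ be a random element of $T$. Let $\mathcal G$ be a finite $\sigma$-field that determines a set $I\subset\{1,\dots,N\}$, the restriction $\pi|_I$, and a vector $\zeta\in\mathbf R^n$. Suppose $E\exp(\zeta_l^2/\rho^2)\le2$ for every $l$.*

*Let $D$ be the relative entropy of the law of $(X_i)_{i\notin I}$ given $\mathcal G$ from that of a uniform signed selection among the columns outside $\pi(I)$. If $ED\le\kappa$, then*

$$E\Big|\sum_{i\notin I}t_i\langle\zeta,X_i\rangle\Big|\le C\rho\,(w+\sqrt{\kappa+1}).$$

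*Proof.* Put $\Lambda=(2/n)\sum_l\exp(\zeta_l^2/\rho^2)$, so that $\Lambda\ge1$ and $E\Lambda\le4$. Put $Y_i=\langle\zeta,X_i\rangle$ for $i\notin I$, and $Y_i=0$ for $i\in I$.

Fix an atom of $\mathcal G$, and first let $(X_i)_{i\notin I}$ be a uniform selection. Given the earlier choices, each $X_i$ is uniform over at least $n/2$ columns and has a uniform sign. Thus $Y_i$ is conditionally symmetric, and its conditional $2r$th moment is at most $r!\,\rho^{2r}\Lambda$. Expanding the exponential bounds the conditional mean of $e^{aY_i}$ by $\exp(\Lambda\rho^2a^2)$. Hence (4) applies with $K=\rho\sqrt\Lambda$. It follows that

$$Z=\Big(\frac{\sup_{t\in T}|\langle Y,t\rangle|}{C\rho\sqrt\Lambda}-w\Big)_+$$

satisfies $Ee^{Z^2/2}\le3$ under the uniform law.

Under the actual law, (6) now gives $E(Z^2\mid\mathcal G)\le2D+2\log3$. The quantity to be estimated is at most $C\rho\,E\big(\sqrt\Lambda\,(w+Z)\big)$, and the Cauchy–Schwarz inequality finishes the proof. □

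Fix an integer $k\ge1$, to be chosen in Section 7, and put $k'=\min(k,N)$. For $x\in\mathcal N$, the *head* $H(x)$ indexes $k'$ entries of largest magnitude. We say that $x$ has a *large head* if $\sum_{i\in H(x)}x_i^2>1/2$, and a *large tail* otherwise.

## 5 Vectors with a large tail

This section uses a sequential coupling in the manner of Marton [20] and the decoupling argument of Bourgain and Tzafriri [3].

**Lemma 9.** *Suppose $\mu(w+\sqrt k)\le c_2$, and let $x\in\mathcal N$ have a large tail. The probability that some $t\in T$ satisfies $\|t-x\|_2\le1/10$ and $\|AXt\|_2\le1/20$ is at most $e^{-k/200}$.*

*Proof.* Suppose the event has probability $e^{-\kappa}$ with $\kappa\le k/200$. Condition on it, choose such a $t$ as a function of $X$, and put $v=Xt$. All expectations below refer to this conditional law, which has relative entropy $\kappa$ from the uniform law.

Let $y$ be $x$ with its head set to zero. Then $\|y\|_\infty\le k^{-1/2}$ and

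$$\langle y,t\rangle\ge\|y\|_2^2-\|y\|_2/10\ge0.4.$$

Put $b_j=E(\epsilon_j\mid\pi,\epsilon_1,\dots,\epsilon_{j-1})$. The chain rule gives $\sum_jEb_j^2\le2\kappa$.

Given $X$, draw independent signs $\sigma_j$ with means $(\epsilon_j-b_j)/2$. Let $\mathcal F_j$ be generated by $\pi$ and the pairs $(\epsilon_i,\sigma_i)$ with $i\le j$. Each $\sigma_i$ is produced from $\pi,\epsilon_1,\dots,\epsilon_i$ and a fresh coin. Therefore

$$E(\epsilon_j\mid\mathcal F_{j-1})=b_j,\qquad E(\sigma_j\mid\mathcal F_{j-1})=0.\tag{7}$$

In particular, $\sigma$ is a uniform sign vector independent of $\pi$.

Define $h=\sum_jy_j\sigma_je_{\pi(j)}$. Then $E\|Uh\|_2^2\le1$, so $E\langle Uh,Av\rangle\le0.05$. Moreover,

$$E\langle h,v\rangle=\tfrac12E\sum_jy_jt_j(1-\epsilon_jb_j)\ge\tfrac12\big(0.4-\sqrt{2\kappa/k}\big)\ge0.15.$$

By (3),

$$E\langle Rh,v\rangle\le-0.1.\tag{8}$$

We now estimate this expectation directly. We have

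$$\langle Rh,v\rangle=\sum_{i,j}t_i\epsilon_iR_{\pi(i)\pi(j)}y_j\sigma_j.$$

The terms with $i=j$ contribute at most $\mu$ in absolute value. The remaining sum is four times the average, over all subsets $I$ of $\{1,\dots,N\}$, of

$$\sum_{i\notin I}t_i\langle\zeta^I,X_i\rangle,\qquad\zeta^I=\sum_{j\in I}y_j\sigma_jRe_{\pi(j)}.$$

Fix $I$. By (5), $\zeta^I$ satisfies the moment hypothesis of Lemma 8 with $\rho=2\mu$.

To check the entropy hypothesis, put $\xi_j=\sigma_j$ for $j\in I$ and $\xi_j=\epsilon_j$ for $j\notin I$. Expand the relative entropy of $(\pi,\xi)$ from the uniform law by the chain rule. By convexity, the term for $\xi_j$ can only increase if we condition on all of $\mathcal F_{j-1}$. By (7), that term then vanishes for $j\in I$. For $j\notin I$ it equals the corresponding term in the expansion for $(\pi,\epsilon)$. Hence $(\pi,\xi)$ has relative entropy at most $\kappa$.

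Another use of the chain rule shows that Lemma 8 applies with $\mathcal G$ generated by $\pi|_I$ and $\sigma|_I$. Thus $|E\langle Rh,v\rangle|\le C\mu(w+\sqrt k)$. This contradicts (8) when $c_2$ is small. □

## 6 Vectors with a large head

We will expose the columns under the head one at a time. At each step, either the next column is still widely spread, or it belongs to a short list known in advance. The second alternative cannot occur too often, because a prescribed set of columns is unlikely to have been selected. The counting is in the spirit of Kleitman and Winston [16].

**Lemma 10.** *Let $p$ be a probability distribution on a finite set and $M$ a positive integer. Then $p$ is a mixture of a distribution whose atoms are at most $1/M$ and a distribution supported on at most $M$ points. Either part may have weight zero.*

*Proof.* We may assume that $p$ has more than $M$ atoms. The function $\sum_\omega\min(p(\omega),\lambda)-M\lambda$ is positive for small $\lambda>0$ and nonpositive at $\lambda=1/M$. Let $\lambda>0$ be a zero, and write $p=\min(p,\lambda)+(p-\lambda)_+$. The first part has mass $M\lambda$ and atoms at most $\lambda$. Each point in the support of the second part contributes $\lambda$ to that mass, so there are at most $M$ such points. □

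**Lemma 11.** *There is a family $\mathcal A$ of at most $4k'^2$ nonnegative unit vectors in $\ell_2$ with the following property. For every nonnegative nonincreasing sequence $z$ with at most $k'$ nonzero terms, some $a\in\mathcal A$ satisfies $\langle a,z\rangle\ge\|z\|_2/(2\sqrt3)$.*

*Proof.* Cover the first $k'$ positions by $B$ consecutive blocks of sizes $1,2,4,\dots$, with $2^B\le2k'$. Replace $z$ on each block by its minimum there, and call the result $z'$. Every block after the first is twice as long as its predecessor, so $\|z\|_2^2\le3\|z'\|_2^2$.

The nonnegative unit vectors that are constant on each of these blocks and zero elsewhere have a 1-net $\mathcal A$ of size at most $3^B\le4k'^2$, by the usual volume bound. Some $a\in\mathcal A$ then satisfies $\langle a,z\rangle\ge\langle a,z'\rangle\ge\|z'\|_2/2$. □

We fix

$$L=40000,\qquad c_0=(4e^2L)^{-2},\qquad d=\lceil14/\beta\rceil\le15/\beta.$$

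**Lemma 12.** *Suppose $N\le c_0n$, $|\mathcal N|\le e^k$ and $\mu(w+\sqrt k)\le c_3\sqrt\beta$. The probability that there are $x\in\mathcal N$ with a large head and $t\in T$ satisfying*

$$\|t-x\|_2\le1/10,\qquad\|AXt\|_2\le1/(100\sqrt d)$$

*is at most $1/n+4k^2e^{-k}$.*

*Proof.* For such a pair $(x,t)$, let $t_1^*\ge t_2^*\ge\cdots$ be the magnitudes of the entries of $t$ on $H(x)$, followed by zeros. Their squares sum to at least $1/4$. The sequence $z_r=t^*_{1+2dr}$, $r\ge0$, therefore has $\|z\|_2^2\ge1/(8d)$. By Lemma 11, some $a=(a_r)_{r\ge0}\in\mathcal A$ satisfies

$$\sum_{r\ge0}a_rt^*_{1+2dr}\ge\frac1{10\sqrt d}.\tag{9}$$

Put $q=\max(n^{-3},e^{-k})$. Since $4k'^2q\le1/n+4k^2e^{-k}$, it suffices to show that, for each fixed $a$, a pair that also satisfies (9) exists with probability less than $q$.

Suppose otherwise. Condition on this event, choose $(x,t)$ as a function of $X$, and write $H=H(x)$ and $v=Xt$.

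**Step 1: ordering the head.** Divide $H$, in decreasing order of $|t_i|$, into blocks of sizes $1,2,4,\dots$, of which the last may be short. Such doubling blocks are also used in [27]. List each block in an independent uniformly random order. This gives a list $i_1,\dots,i_{k'}$ of $H$. With $\mathrm{sgn}(0)=1$, put

$$\omega_j=\mathrm{sgn}(t_{i_j})X_{i_j}\in\Omega=\{\pm e_1,\dots,\pm e_n\}.$$

The block containing position $j$ ends by position $2j-1$. Hence

$$\langle\omega_j,v\rangle=|t_{i_j}|\ge t^*_{2j-1}.\tag{10}$$

We need three facts about these random variables. Let the *pattern* consist of $x$, the division of $H$ into blocks, and the signs of $t$ on $H$. A block is specified as a subset of the union of itself and the preceding blocks, so there are at most $2^{3k}$ divisions. The number of possible patterns is thus at most $e^k2^{3k}2^k\le e^{4k}$.

Consider the triple consisting of the pattern, the permutations used to order the blocks, and $X$. Its law has density at most $e^{4k}/q\le e^{5k}$ with respect to the law under which the three are independent and uniform. Under the latter law, $\omega$ is a uniform signed selection of $k'$ columns. Each of its values then has probability at most $n^{-k'}$, because $k'\le n/2$. Using the chain rule for the second statement, we obtain:

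**(a)** The law of $(\omega_1,\dots,\omega_{k'})$ has relative entropy at most $6k$ from the uniform law on $\Omega^{k'}$.

**(b)** Let $\mathcal G_0$ be generated by the pattern, the permutations and $(X_i)_{i\in H}$. Then the entropy hypothesis of Lemma 8 holds for $\mathcal G_0$ with $I=H$ and $\kappa=5k$.

The third fact uses that $N/n$ is small.

**(c)** If $2j-1\le k'$, each value of $(\omega_1,\dots,\omega_j)$ has probability at most $q^{-1}\big(2e^2N/(nj)\big)^j$.

To prove (c), note first that the $j$ prescribed columns must lie in the range of $\pi$. Under our conditional law this has probability at most $q^{-1}(N/n)^j$. Given $X$, the random ordering must then produce prescribed indices $i_1,\dots,i_j$. A block of size $s$ has $s(s-1)\cdots(s-u+1)\ge(s/e)^u$ possible initial segments of length $u$. All blocks involved are complete, and the one containing position $l$ has size greater than $l/2$. The ordering therefore succeeds with probability at most $(2e)^j/j!\le(2e^2/j)^j$.

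**Step 2: marking.** We expose $\omega_1,\omega_2,\dots$ and mark some of the steps $j\ge2$. Let $\mathcal F_j$ be generated by $\omega_1,\dots,\omega_j$ and the marks through step $j$. Let $p_j$ be the law of $\omega_j$ given $\mathcal F_{j-1}$.

Suppose $r-1$ marks precede step $j$. Use Lemma 10 with $M=Ldr$ to write $p_j=\theta p'+(1-\theta)p''$, where $p'$ has small atoms and $p''$ has small support. On seeing $\omega_j$, mark the step with probability $\theta p'(\omega_j)/p_j(\omega_j)$, using a fresh coin.

Given $\mathcal F_{j-1}$ and that the step is marked, $\omega_j$ has law $p'$. If the step is unmarked, $\omega_j$ lies in a set of size at most $Ldr$ determined by $\mathcal F_{j-1}$.

Since the coins are fresh, $p_j$ is also the law of $\omega_j$ given only $\omega_1,\dots,\omega_{j-1}$. For the same reason, (b) remains true when the marks are added to $\mathcal G_0$.

Let $r\ge1$ satisfy $1+2dr\le k'$, and put $j=dr$. The number of possible histories of the first $j$ steps with fewer than $r$ marks is at most $2^j(2n)^r(Lj)^j$. The three factors account for the positions of the marks, the first step together with the marked steps, and the remaining steps. By (c), these histories have total probability at most

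$$q^{-1}(2n)^r\Big(\frac{4e^2LN}{n}\Big)^{dr}\le n^{3+2r}(N/n)^{dr/2}\le n^{3+2r-7r}\le n^{-2r}.$$

Summing over $r$, we find that the following event has probability at least $1/2$:

$$\text{for every }r\ge1\text{ with }1+2dr\le k',\text{ the }r\text{th mark occurs by step }dr.\tag{11}$$

**Step 3: the test vector.** Let $j(r)$ be the step of the $r$th mark, and let $b_r\in\mathbf R^n$ be the mean of the distribution $p'$ at that step. Define

$$h=a_0\omega_1+\sum_ra_r(\omega_{j(r)}-b_r),$$

where the sum is over the marks that occur. At each step we may reveal first whether it is marked and then its value. In this order of exposure, the terms after $a_0\omega_1$ are martingale differences. Hence $E\|Uh\|_2^2\le\sum_{r\geq0}a_r^2=1$, and

$$E\langle Uh,Av\rangle\le\frac1{100\sqrt d}.$$

The quantity $a_0\langle\omega_1,v\rangle+\sum_ra_r\langle\omega_{j(r)},v\rangle$ is always nonnegative. By (9) and (10), it is at least $1/(10\sqrt d)$ on the event (11).

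To bound the effect of centering, let $\bar v_M$ be the average of the $M$ largest magnitudes in $v$, padding with zeros if necessary. The bound on the atoms of $p'$ gives $\langle b_r,v\rangle\le\bar v_{Ldr}$. The sequence $\bar v_M$ is nonincreasing, and Hardy's inequality gives $\sum_M\bar v_M^2\le4\|v\|_2^2=4$. Thus

$$\sum_ra_r\langle b_r,v\rangle\le\Big(\sum_{r\ge1}\bar v_{Ldr}^2\Big)^{1/2}\le\frac2{\sqrt{Ld}}=\frac1{100\sqrt d}.$$

It follows that $E\langle h,v\rangle\ge0.04/\sqrt d$. By (3),

$$E\langle Rh,v\rangle\le-0.03/\sqrt d.\tag{12}$$

**Step 4: the error term.** Put $\zeta=Rh$, and let $\zeta^{(j)}$ be the part contributed by the first $j$ steps. Each coordinate of $\zeta^{(j)}$ is the sum of a term bounded by $\mu$ and a martingale with increments bounded by $2\mu a_r$. By (5),

$$E\exp\big((\zeta^{(j)}_l)^2/(36\mu^2)\big)\le2\qquad\text{for all }j,l.\tag{13}$$

The vector $\zeta$ is determined by $\mathcal G_0$ and the marks. So (b) and Lemma 8 give

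$$E\Big|\sum_{i\notin H}t_i\langle\zeta,X_i\rangle\Big|\le C\mu(w+\sqrt k).$$

The corresponding sum over $H$ is at most $\big(\sum_j\langle\zeta,\omega_j\rangle^2\big)^{1/2}$ in absolute value. For each $j$, write

$$\zeta=\zeta^{(j-1)}+(\zeta^{(j)}-\zeta^{(j-1)})+(\zeta-\zeta^{(j)}).$$

The middle term has entries bounded by $2\mu$. Given $\mathcal F_j$, the inner product of the last term with $\omega_j$ is a martingale sum with second moment at most $4\mu^2$.

For the first term, apply (6) given $\mathcal F_{j-1}$, comparing $p_j$ with the uniform law $u$ on $\Omega$. Jensen's inequality and (13) yield

$$E\langle\zeta^{(j-1)},\omega_j\rangle^2\le36\mu^2\big(E\,\mathrm{KL}(p_j\|u)+\log2\big).$$

By (a) and the chain rule, the expected relative entropies sum to at most $6k$. Therefore $E\sum_j\langle\zeta,\omega_j\rangle^2\le C\mu^2k$.

Altogether $|E\langle Rh,v\rangle|\le C\mu(w+\sqrt k)\le Cc_3\sqrt\beta$. Since $d\le15/\beta$, this contradicts (12) when $c_3$ is small. □

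## 7 Proof of the main theorem

Put $c_4=\min(c_2,c_3)$ and

$$k=\Big\lfloor\frac{c_4^2\beta}{4\mu^2}\Big\rfloor.$$

We choose $c_1$ small in terms of $c_4$. If $c_1\beta/\mu^2\le\log2$, the probability bound in Theorem 1 is vacuous. We may therefore assume that $k$ exceeds any prescribed constant and that $k\ge c_4^2\beta/(8\mu^2)$.

For $c_1$ small enough, the hypothesis $w^2\le c_1\beta/\mu^2$ and Sudakov's inequality give

$$\mu(w+\sqrt k)\le c_4\sqrt\beta,\qquad|\mathcal N|\le e^{k/400}.$$

Thus Lemmas 9 and 12 both apply.

Suppose some $t\in T$ has $\|AXt\|_2<\sqrt\beta/400$. This number is smaller than both $1/20$ and $1/(100\sqrt d)$. Choose $x\in\mathcal N$ within distance $1/10$ of $t$. If $x$ has a large tail, the event of Lemma 9 occurs for $x$. Otherwise the event of Lemma 12 occurs.

By the union bound, such a $t$ exists with probability at most

$$e^{k/400}e^{-k/200}+4k^2e^{-k}+\frac1n\le2e^{-k/400}+\frac1n\le2\exp(-c_1\beta/\mu^2)+\frac1n.$$

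This completes the proof of Theorem 1. □
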